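# On Multimarginal Partial Optimal Transport: Sharp Equivalent Forms and Optimal Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of moving a prescribed mass $s$ among $m$ discrete measures with $n$ support points each. Le, Nguyen, Nguyen, Pham and Ho gave two sufficient conditions under which a layered extension of the cost tensor makes this problem balanced. We replace them by a necessary and sufficient condition. There are exactly $m-1$ families of such equivalent forms, their costs are governed by a linear threshold, and all of them admit rounding without loss. For costs that decompose along a connected graph, we show that an equivalent form on the same graph exists if and only if the graph has no cut vertex. We then give a randomized algorithm that, for $m\ge3$, returns an exactly feasible $\varepsilon$-optimal plan in $O(n^m)$ expected operations whenever $\log(s\|C\|_\infty/\varepsilon)\le(m\log n)^{1/11}$. The constant is absolute, so the bound has no factor depending on $m$, $\log n$ or $\varepsilon$, and it is optimal.

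## 1 Introduction

Optimal transport compares measures of equal mass. When the masses differ, or when part of the data should be ignored, partial optimal transport [12, 16] moves only a prescribed amount of mass. Its version for $m$ measures, multimarginal partial optimal transport (MPOT), was studied by Kitagawa and Pass [17] in connection with partial barycenters.

The usual way to compute a partial plan is to add dummy points and solve a balanced problem. Chapel, Alaya and Gasso [13] did this for two measures. Le et al. [19] found two reductions from MPOT to multimarginal optimal transport (MOT). The first needs the masses to be close. The second needs concave dummy costs whose second differences satisfy growth conditions. They deduced a complexity of $\widetilde O(m^3(n+1)^m/\varepsilon^2)$, for a notion of approximation that does not require the output to have mass $s$. Nguyen et al. [23] pointed out and repaired this infeasibility for two marginals.

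Balanced solvers have improved since. Write $\kappa$ for the cost scale divided by $\varepsilon$. Lin et al. [21] obtained $\widetilde O(m^3n^m\kappa^2)$ and $\widetilde O(m^3n^{m+1/3}\kappa^{4/3})$, and Tupitsa et al. [25] obtained $\widetilde O(m^3n^{m+1/2}\kappa)$. Augustino et al. [5] recently reached $\widetilde O(m^2n^m\kappa)$. They also observed that the interior point method of Lee and Sidford [20] gives $\widetilde O(\mathrm{poly}(m)\,n^{m+1/2})$. Even at fixed accuracy, each of these bounds exceeds the input size $n^m$ by an unbounded factor.

**Contribution.** We prove three results.

1. Theorem 1 determines all layered equivalent forms. The two forms of [19] are the extreme members of a list of $m-1$, and their monotonicity, concavity and growth conditions are unnecessary.
2. Theorem 2 determines when an equivalent form can preserve a pairwise cost structure.
3. Theorem 3 solves MPOT, and balanced MOT as a special case, in $O\big(n^m(1+\log^{11}\kappa/(m\log n))\big)$ expected operations for $\kappa$ up to a small power of $n^m$. Together with Proposition 1, this shows that the complexity of MPOT is $\Theta(n^m)$ when $\log\kappa\le(m\log n)^{1/11}$.

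**Organization.** Section 2 defines the problems. Section 3 states the results and sketches their proofs, and Section 4 concludes. Complete proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, $N=n^m$ and $x_+=\max\{x,0\}$, and assume $m,n\ge2$. For a nonnegative tensor $X$, $|X|$ is its total mass and $c_k(X)$ is its $k$-th marginal. The measures have weight vectors $r_k\in\mathbb R_+^n$, with $a_k=\|r_k\|_1$ and $\Sigma=\sum_k a_k$. Constants in $O(\cdot)$ are absolute, while $\widetilde O(\cdot)$ hides logarithmic factors.

## 2 Preliminary

### 2.1 Multimarginal Optimal Transport

For weight vectors $\bar r_1,\dots,\bar r_m$ of equal mass and a cost tensor $\bar C$, let
$$\mathbf{MOT}(\bar C)=\min\{\langle \bar C,\bar X\rangle:\ \bar X\ge0,\ c_k(\bar X)=\bar r_k\ \text{for all }k\}.$$
We call the feasible tensors *couplings*.

### 2.2 Multimarginal Partial Optimal Transport

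Fix $0<s\le\min_k a_k$. A *subplan* is a tensor $X\ge0$ on $[n]^m$ with $c_k(X)\le r_k$ for all $k$. A *plan* is a subplan of mass exactly $s$. For $C\ge0$, let
$$\mathbf{MPOT}(C)=\min\{\langle C,X\rangle: X\text{ is a plan}\}.$$
We use the standard device of coupling the residual marginals [2, 5].

**Lemma 1.** *Let $0\le C\le\Lambda$. Every subplan $X$ can be converted into a plan $\mathsf R(X)$ with*
$$\langle C,\mathsf R(X)\rangle\le\langle C,X\rangle+\Lambda(s-|X|)_+ .$$

*Proof.* If $|X|\ge s$, scale $X$ down. Otherwise every residual $r_k-c_k(X)$ has mass at least $s-|X|$. Take the first index with positive residual in each marginal, and add mass to this tuple until a residual entry vanishes or the total reaches $s$. Repeat. At most $mn$ steps are needed, and each added unit costs at most $\Lambda$. ∎

## 3 Equivalent Forms of Multimarginal Partial Optimal Transport

Following [19], add one dummy point $n+1$ to each marginal. *Layer $i$* consists of the tuples in $[n+1]^m$ with exactly $i$ dummy coordinates. A *layered extension* is given by a total mass $M\ge\max_k a_k$ and costs $D_1,\dots,D_m\ge0$, through
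$$\bar r_k=[r_k,\ M-a_k],\qquad \bar C_v=\begin{cases}C_v& v\in[n]^m,\\ D_i& v\text{ in layer }i\ge1.\end{cases}$$
If a coupling has mass $W_i$ on layer $i$, then counting the total mass and the dummy coordinates gives
$$\sum_{i=0}^mW_i=M,\qquad\sum_{i=0}^m iW_i=mM-\Sigma. \tag{1}$$

### 3.1 The Three-Marginal Case

Take $m=3$ and $M=\Sigma-2s$. Then (1) gives $s-W_0=\frac12W_1-\frac12W_3$. Each unit missing from the original tensor therefore forces at least two units onto layer 1. By Lemma 1, a missing unit can be restored at cost $\Lambda$, so the price $D_1\ge\Lambda/2$ is enough.

Conversely, one unit on layer 0 and one unit on layer 2 can be exchanged for two units on layer 1. If $D_2=0$ and $C\equiv\Lambda$, this exchange is profitable whenever $D_1<\Lambda/2$. So $\Lambda/2$ is the exact threshold.

### 3.2 All Layered Equivalent Forms

We exclude the case $\Sigma=ms$, in which the problem is already balanced.

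**Theorem 1.** *Let $\Sigma>ms$ and $\Lambda>0$, and fix a layered extension.*

*(a) The equality $\mathbf{MOT}(\bar C)=\mathbf{MPOT}(C)$ holds for all $0\le C\le\Lambda$ if and only if, for some $p\in[m-1]$,*
$$M=M_p:=\frac{\Sigma-ps}{m-p},\qquad D_p=0,\qquad D_i\ge\Lambda\Big(1-\frac ip\Big)_+\quad(i\ne p). \tag{2}$$

*(b) Under (2), if $X$ is the restriction to $[n]^m$ of any coupling $\bar X$, then $\langle C,\mathsf R(X)\rangle\le\langle\bar C,\bar X\rangle$. Thus an $\varepsilon$-optimal coupling yields an exactly feasible $\varepsilon$-optimal plan.*

*(c) If all inequalities in (2) are strict, then for all $0\le C\le\Lambda$ every optimal coupling restricts to an optimal plan. When $s<\min_k a_k$ and $M>\max_k a_k$, strictness is also necessary for this property.*

**Example 1.** Let $m=4$, $(a_k)=(3,3,1,1)$ and $s=1/2$. Then $(M_1,M_2,M_3)=(2.5,\,3.5,\,6.5)$. The first form of [19] is unavailable because $M_1<3$, and the second has total mass $6.5$. The form $p=2$ with $D=(\Lambda,0,\Lambda,\Lambda)$ has total mass $3.5$.

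**Remark 1.** Theorem 1 of [19] belongs to the case $p=1$, and its mass condition is exactly $M_1\ge\max_k a_k$. Theorem 2 of [19] belongs to the case $p=m-1$, which is always available. Indeed, a concave sequence from $D_0=\Lambda$ to $D_{m-1}=0$ lies above the line in (2). As written, the hypotheses of that theorem also allow the line itself. In that boundary case the optimal values agree, but part (c) shows that the statement about minimizers fails.

*Proof sketch of Theorem 1.* When $M=M_p$, equations (1) give $s-W_0=\sum_{i\ge1}(1-i/p)W_i$, and sufficiency follows from Lemma 1. For necessity, constant cost tensors force a coupling with $W_0=s$ that pays nothing on the other layers. The exchange of Section 3.1, applied to its highest occupied layer, then yields (2). The full proof is in Appendix A.

### 3.3 Equivalent Forms That Preserve a Graph

Layer costs involve all $m$ coordinates at once, whereas many fast solvers need pairwise costs. Let $G$ be a connected graph on $[m]$ and consider
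$$C_v=\sum_{\{k,l\}\in G}C^{kl}(v_k,v_l),\qquad C^{kl}\in[0,1]^{n\times n}.$$
A *$G$-extension* adds finitely many dummy points to each marginal so that the total masses become equal, and enlarges each matrix $C^{kl}$ accordingly. The new masses and entries may depend on $G$, $(r_k)$ and $s$, but not on the original matrices. The extension is *exact* if its MOT value equals $\mathbf{MPOT}(C)$ for all choices of these matrices.

**Theorem 2.** *Exact $G$-extensions exist for all $(r_k)$ and $s$ if and only if $G$ has no cut vertex. In that case $m-1$ dummy points per marginal suffice, and the conclusion of Theorem 1(b) holds.*

**Remark 2.** Suppose that $G$ has bounded treewidth and no cut vertex, as a cycle does. Then the exact $\mathrm{poly}(m,n)$-time algorithm of Altschuler and Boix-Adserà [1, Corollary 5.6] applies unchanged to the extension.

*Proof sketch of Theorem 2.* We split the dummy point of the form $p=m-1$ into labels that name the marginal whose mass is being discarded. Pairwise penalties propagate a label through the graph. At a cut vertex, every balanced problem separates into two independent problems, while the partial problem does not. The full proof is in Appendix B.

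### 3.4 Algorithmic Developments

We count operations on a random-access machine. Arithmetic, comparisons, $\exp$ and $\log$ have unit cost, as in analyses of the Sinkhorn algorithm. So do drawing a random index and taking the integer part of a number of magnitude $N^{O(1)}$. Put $\kappa=\max\{2,\ s\|C\|_\infty/\varepsilon\}$.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For $m\ge3$ and $\kappa\le 2n^{c_0m}$, a randomized algorithm always returns a plan of cost at most $\mathbf{MPOT}(C)+\varepsilon$, and its expected number of operations is*
$$O\Big(n^m\Big(1+\frac{\log^{11}\kappa}{m\log n}\Big)\Big).$$
*In particular, $O(n^m)$ operations suffice whenever $\log\kappa=O\big((m\log n)^{1/11}\big)$.*

**Proposition 1.** *For every $\varepsilon\le s\|C\|_\infty/2$, a randomized algorithm that returns an $\varepsilon$-optimal plan with probability at least $2/3$ must read $\Omega(n^m)$ cost entries in expectation on some instance. This holds even if the output is a sparse list.*

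**Remark 3.** The linear range contains every $\kappa$ that is polynomial in $m\log n$. When $m\ge\log^{10}n$, it contains every $\kappa$ that is polynomial in $mn$. Removing the last logarithmic factors uses table lookup on integers smaller than $N$, which are no longer than an index into the tensor. The constants are very large, and we make no claim of practical speed.

We now describe the algorithm. The case $C=0$ is trivial, so rescale to $s=\|C\|_\infty=1$. Let $q=2^\ell$ be the least power of two that is at least $\max\{64,6\kappa,2\log_2N\}$, and put
$$\theta=1/q,\qquad d=mn+1,\qquad w_v=\theta\lfloor(1-C_v)/\theta\rfloor .$$
For $E\subseteq[n]^m$ define the packing problem
$$\nu(E)=\max\{\langle w,X\rangle:\ X\text{ is a subplan supported on }E,\ |X|\le1\}. \tag{3}$$
Its dual variables are $y=(y_0,y_1,\dots,y_m)\in[0,1]^d$, where $y_0$ is a scalar and $y_k\in[0,1]^n$. Set
$$y(v)=y_0+\sum_k y_k(v_k),\qquad \sigma_v(y)=y(v)-w_v+2\theta,$$
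$$Y_\tau=\Big\{y\in[0,1]^d:\ y_0+\sum_k\langle r_k,y_k\rangle\le\tau\Big\}.$$
We call $\sigma_v$ the *slack* of $v$. Let $\Gamma$ be the set of points of $[0,1]^d$ whose coordinates are multiples of $q^{-5}$.

Let $\psi(x)=\ln(q/x)$ for $x\ge\theta$, continued by its tangent line for $x<\theta$. Draw a multiset $\mathcal S$ of $K=\lceil q^3\sqrt{Nd}\,\rceil$ independent uniform tuples. Given a working set $E_t$, define
$$J_t(y)=\frac1K\sum_{v\in\mathcal S}\psi(\sigma_v(y))+q^2\max_{v\in E_t}(w_v-y(v))_+,\qquad J_t^*=\min_{Y_\tau}J_t .$$
A data structure, the *reporter*, receives $y^0,y^1,\dots$ one at a time. It returns sets $F_0,F_1,\dots$ such that
$$\sigma_v(y^t)<\theta\ \text{ for }v\in F_t,\qquad \sigma_v(y^t)\ge\theta/2\ \text{ for }v\notin F_0\cup\dots\cup F_t. \tag{4}$$

> **Algorithm 1: LinearMPOT**
>
> **Test$(\tau)$.** Start a new reporter, and let $E_0$ be the set of tuples in $\mathcal S$. For $t=0,\dots,q-1$:
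> 1. Find $y^t\in Y_\tau\cap\Gamma$ with $J_t(y^t)\le J_t^*+\theta$.
> 2. If $J_t(y^t)>3\ell$, return (HIGH, $E_t$).
> 3. Otherwise *accept* $y^t$, give it to the reporter, and set $E_{t+1}=E_t\cup F_t$.
>
> If the loop finishes, return LOW.
>
> **Main.** Draw $\mathcal S$ and set $\tau_-=0$, $\tau_+=1$, $E=\varnothing$. Repeat $\ell$ times: run Test at $\tau=(\tau_-+\tau_+)/2$; on (HIGH, $E'$) set $\tau_-=\tau$ and $E=E'$, and on LOW set $\tau_+=\tau$. Finally compute a $(1-\theta)$-approximate solution $X$ of (3) on $E$, and return $\mathsf R(X)$.

*Proof sketch of Theorem 3.* The working sets are much smaller than the tensor, so only the reporter is expensive. Since $J_t$ increases with $t$, the logarithmic term forces the log-slack of a typical entry to have total squared variation $O(\ell^3)$ over a whole test. The reporter views the tensor as a bipartite graph and maintains clusters inside which no slack can fall by more than half. It handles each entry $\ell^{O(1)}$ times on average. Finally, we cut the graph into blocks of side $q^{O(1)}$. An entry is then described by $O(\ell)$ bits, so one operation can process many entries. The full proof is in Appendix C.

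Several ingredients come from earlier work. The packing formulation is that of [9, 24, 5]. Sampling constraints and adding the violated ones is Clarkson's method [14], and its $O(1/\varepsilon)$-round use for matchings appears in [8, 4]. Detecting large slack changes by graph clustering comes from interior point methods [10, 11], which use expander decompositions. We also use ball growing [7], charging to the smaller half [15], dyadic chaining in the style of Rademacher and Menshov, and table lookup [3].

## 4 Conclusion

We characterized the layered equivalent forms of MPOT and the graphs whose pairwise structure an equivalent form can preserve. We also showed that, over a wide range of accuracies, computing an exactly feasible approximate plan costs only a constant times as much as reading the cost tensor. For fixed $m$ and inverse-polynomial accuracy, our bound retains a polylogarithmic factor. We do not know whether $O(n^m)$ operations suffice there.

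## References

1. J. Altschuler, E. Boix-Adserà. Polynomial-time algorithms for multimarginal optimal transport problems with structure. arXiv:2008.03006.
2. J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS, 2017.
3. V. Arlazarov, E. Dinic, M. Kronrod, I. Faradžev. On economical construction of the transitive closure of a directed graph. Soviet Math. Dokl., 1970.
4. S. Assadi. A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. arXiv:2307.02968.
5. B. Augustino, Y. Sun, A. Acharya, S. Chakrabarti, J. L. Kim, S. H. Sureshbabu, C. Che. Faster algorithms for multimarginal optimal transport. arXiv:2608.09513.
6. W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc., 1963.
7. B. Awerbuch. Complexity of network synchronization. J. ACM, 1985.
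8. S. Behnezhad, M. Derakhshan, H. Esfandiari, E. Tan, H. Yami. Graph matching in massive datasets. SPAA, 2017.
9. J. Blanchet, A. Jambulapati, C. Kent, A. Sidford. Towards optimal running times for optimal transport. Oper. Res. Lett., 2024.
10. J. van den Brand et al. Bipartite matching in nearly-linear time on moderately dense graphs. FOCS, 2020.
11. J. van den Brand et al. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. arXiv:2101.05719.
12. L. Caffarelli, R. McCann. Free boundaries in optimal transport and Monge–Ampère obstacle problems. Ann. of Math., 2010.
13. L. Chapel, M. Alaya, G. Gasso. Partial optimal transport with applications on positive-unlabeled learning. NeurIPS, 2020.
14. K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.
15. S. Even, Y. Shiloach. An on-line edge-deletion problem. J. ACM, 1981.
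16. A. Figalli. The optimal partial transport problem. Arch. Ration. Mech. Anal., 2010.
17. J. Kitagawa, B. Pass. The multi-marginal optimal partial transport problem. arXiv:1401.7255.
18. C. Koufogiannakis, N. Young. A nearly linear-time PTAS for explicit fractional packing and covering linear programs. Algorithmica, 2014.
19. K. Le, H. Nguyen, K. Nguyen, T. Pham, N. Ho. On multimarginal partial optimal transport: equivalent forms and computational complexity. arXiv:2108.07992.
20. Y. T. Lee, A. Sidford. Solving linear programs with $\widetilde O(\sqrt{\mathrm{rank}})$ linear system solves. 2019.
21. T. Lin, N. Ho, M. Cuturi, M. Jordan. On the complexity of approximating multimarginal optimal transport. JMLR, 2022.
22. Y. Nesterov. Smooth minimization of non-smooth functions. Math. Program., 2005.
23. A. D. Nguyen et al. On partial optimal transport: revising the infeasibility of Sinkhorn and efficient gradient methods. arXiv:2312.13970.
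24. K. Quanrud. Approximating optimal transport with linear programs. SOSA, 2019.
25. N. Tupitsa, P. Dvurechensky, A. Gasnikov, C. Uribe. Multimarginal optimal transport by accelerated alternating minimization. arXiv:2004.02294.

# Supplement

Appendices A, B and C prove Theorems 1, 2 and 3. Appendix D constructs the reporter and proves Proposition 1.

## A PROOF OF THEOREM 1

For $S\subseteq[m]$, let $T_S$ be the set of tuples whose dummy coordinates are exactly $S$. A *pattern* is a family of numbers $W_S\ge0$ with
$$\sum_SW_S=M,\qquad \sum_{S\ni k}W_S=M-a_k\quad(k\in[m]).$$
The masses that a coupling gives to the sets $T_S$ form a pattern. We write $W_i=\sum_{|S|=i}W_S$, so every pattern satisfies (1).

**Step 1: Three facts about patterns.**

(i) *Every pattern is realized by a coupling, whose restriction can be any subplan $X$ of mass $W_\varnothing$.* Such subplans exist because $W_\varnothing\le a_k$ for all $k$. Choose probability vectors $\mu_k$ with $r_k-c_k(X)=(a_k-W_\varnothing)\mu_k$. For $S\neq\varnothing$, put $W_S\bigotimes_{k\notin S}\mu_k$ on $T_S$. The marginals are correct because $\sum_{S\ne\varnothing,\,S\not\ni k}W_S=a_k-W_\varnothing$.

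(ii) *Every $x\in[0,1]^m$ with integer sum $p$ is a convex combination of indicator vectors of $p$-element sets.* Indeed, a nonintegral point of this polytope has two fractional coordinates. These can be perturbed in opposite directions, so the point is not a vertex.

(iii) *Suppose $W_\varnothing>0$, $W_S>0$ and $1\le i<|S|=p$.* For small $\delta>0$, remove $(1-i/p)\delta$ from $\varnothing$ and $(i/p)\delta$ from $S$, and spread $\delta$ uniformly over the $i$-element subsets of $S$. The result is a pattern. For $C\equiv\Lambda$, the cost changes by
$$\delta\big(D_i-\Lambda(1-i/p)-(i/p)D_p\big). \tag{5}$$

**Step 2: Sufficiency in (a), and part (b).** Assume (2). The condition $M=M_p$ is equivalent to
$$mM-\Sigma=p(M-s), \tag{6}$$
and $M>s$ because $\Sigma>ms$. The numbers $x_k=(M-a_k)/(M-s)$ therefore lie in $[0,1]$ and sum to $p$. By (ii), there is a pattern with mass $s$ on $\varnothing$ and all remaining mass on layer $p$. By (i), every plan extends to a coupling of the same cost. Hence $\mathbf{MOT}(\bar C)\le\mathbf{MPOT}(C)$.

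Now take any coupling $\bar X$, with restriction $X$. Equations (1) and (6) give
$$s-W_0=\sum_{i\ge1}(1-i/p)W_i. \tag{7}$$
By Lemma 1, (7) and (2),
$$\mathbf{MPOT}(C)\le\langle C,\mathsf R(X)\rangle\le\langle C,X\rangle+\Lambda\sum_{i\ge1}(1-i/p)_+W_i\le\langle\bar C,\bar X\rangle. \tag{8}$$
This proves equality of the optimal values, and also part (b).

**Step 3: Necessity in (a).** For $C\equiv\lambda\in[0,\Lambda]$ we have $\mathbf{MPOT}(C)=\lambda s$. Let $W$ be the pattern of an optimal coupling for $\lambda=\Lambda/2$. The affine function
$$\lambda\mapsto\lambda(W_0-s)+\sum_{i\ge1}D_iW_i$$
is nonnegative on $[0,\Lambda]$ and vanishes at the midpoint, so it vanishes identically. Thus $W_0=s$ and $D_iW_i=0$ for all $i\ge1$. Moreover, the same coupling is optimal for $\lambda=\Lambda$.

Since $M>s$, there is a largest $p\ge1$ with $W_p>0$, and $D_p=0$. For $1\le i<p$, optimality and (5) give $D_i\ge\Lambda(1-i/p)>0$, and hence $W_i=0$. So only layers $0$ and $p$ are occupied, and (1) becomes (6). The value $p=m$ would give $\Sigma=ms$. Therefore $p\le m-1$ and (2) holds.

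**Step 4: Part (c).** For an optimal coupling, all inequalities in (8) are equalities. If those in (2) are strict, this forces $W_i=0$ for $i\notin\{0,p\}$. Then (7) gives $W_0=s$, so $X$ is an optimal plan.

Conversely, suppose equality holds in (2) for some $i\neq p$.

If $i<p$, apply (iii) to the pattern constructed in Step 2. By (5) and (i), this gives an optimal coupling for $C\equiv\Lambda$ with $W_0<s$.

If $i>p$, then $D_i=0$. Put mass $\delta$ on an $i$-element set $S$ and mass $s+(i/p-1)\delta$ on $\varnothing$. The remaining mass is $M'=M-s-i\delta/p$. The remaining dummy demands $M-a_k-\delta\mathbf 1_{k\in S}$ sum to $pM'$. For small $\delta>0$ they lie in $[0,M']$, because $s<a_k<M$. By (ii), they can be met on layer $p$. This gives an optimal coupling for $C\equiv0$ with $W_0>s$. ∎

## B PROOF OF THEOREM 2

**Step 1: Construction.** Suppose $G$ has no cut vertex. Let $\Lambda$ be its number of edges, so that $C\le\Lambda$. Call the original points *real*. Give marginal $k$ a dummy point $*_j$ of mass $a_j-s$ for each $j\ne k$. Every marginal then has mass $s+\sum_j(a_j-s)$.

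On the edge $\{k,l\}$, with coordinate $k$ written first, assign cost zero to the pairs
$$(*_j,*_j),\qquad(\text{real},*_k),\qquad(*_l,\text{real}).$$
Every other new pair is *penalized* and costs $\Lambda$.

Say that a tuple has *type $j$* if coordinate $j$ is real and all other coordinates equal $*_j$. Such tuples cost zero. Any plan $X$ extends to a coupling of equal cost by placing the residual $r_j-c_j(X)$ on the tuples of type $j$, for every $j$.

**Step 2: Exactness.** Consider a tuple that has a coordinate equal to $*_j$ and contains no penalized pair. Every neighbour of that coordinate, other than $j$, also equals $*_j$. Since $G-j$ is connected, all coordinates other than $j$ equal $*_j$. Any edge at $j$ then forces coordinate $j$ to be real. So the tuple has type $j$.

In any coupling $\bar X$, the tuples of type $j$ carry mass at most $a_j-s$. If $X$ is the restriction of $\bar X$, the tuples containing a penalized pair therefore carry mass at least $s-|X|$. Hence
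$$\langle\bar C,\bar X\rangle\ge\langle C,X\rangle+\Lambda(s-|X|)_+\ge\langle C,\mathsf R(X)\rangle .$$
With Step 1, this proves exactness and the rounding statement.

**Step 3: Cut vertices.** Suppose $j$ is a cut vertex. Then $G=G_1\cup G_2$, where the two subgraphs share only $j$ and each has an edge at $j$. Couplings on the vertex sets of $G_1$ and $G_2$ have the same $j$-th marginal. They can therefore be glued by making them conditionally independent given coordinate $j$. So the value of any $G$-extension is the sum of the optimal values on $G_1$ and on $G_2$.

Take $r_k=(1,1,0,\dots,0)$ for all $k$, and $s=1$. For $i=1,2$, put the cost $\alpha_i\mathbf 1_{v_j=i}$, with $\alpha_i\in[0,1]$, on one edge of $G_i$ at $j$. Let all other original costs vanish. Then $\mathbf{MPOT}(C)=\min\{\alpha_1,\alpha_2\}$. Its values on $\{0,1\}^2$ show that it is not of the form $f_1(\alpha_1)+f_2(\alpha_2)$. Hence no $G$-extension is exact. ∎

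## C PROOF OF THEOREM 3

If $N$ is bounded, we solve the linear program exactly in $O(1)$ operations. Otherwise, by taking $c_0$ small, we may assume that every fixed power of $q$ appearing below is at most $N^{1/10}$. We will use
$$m+2\le q,\qquad 8\ell\le q,\qquad d\le\min\{N,\ qN^{1/3}\}.$$
In particular $\sigma_v(y)\le q$ on $[0,1]^d$, so $\psi(\sigma_v(y))\ge0$. The function $\psi$ is convex and $q$-Lipschitz, and $\psi'$ is $q^2$-Lipschitz.

We use two published algorithms.

- **Accelerated gradient method [22].** A convex function with $L$-Lipschitz gradient can be minimized to error $\xi$ over a closed convex set of diameter $D$ in $O(1+D\sqrt{L/\xi})$ iterations. Each iteration uses one gradient and $O(1)$ Euclidean projections.
- **Packing solver [18].** For a packing program with $R$ rows and columns in total and $Z$ nonzeros, feasible primal and dual solutions whose values are within a factor $1-\theta$ can be found with high probability in time $O(Z+R\theta^{-2}\log Z)$. The pair certifies its own quality. Restarting on failure therefore gives a correct answer within the same expected time.

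**Step 1: Correctness for every sample.** Put $\nu^*=\nu([n]^m)$. By linear programming duality, $\nu(E)\le\tau$ if and only if some $y\in Y_\tau$ satisfies $y(v)\ge w_v$ on $E$. Dual coordinates may be capped at $1$ because $w\le1$.

If $\nu(E_t)\le\tau$, such a point $y$ has $J_t(y)\le2\ln q\le2\ell$, because $E_t$ contains the sample. Then $y^t$ is accepted. Hence the answer HIGH implies $\nu(E_t)>\tau$.

If $y^t$ is accepted, then $w_v-y^t(v)\le3\ell/q^2\le\theta$ on $E_t$, that is,
$$\sigma_v(y^t)\ge\theta\qquad(v\in E_t). \tag{9}$$
By (4) and (9), the sets $F_t$ are pairwise disjoint, and $w_v\le y^t(v)+2\theta$ for all $v\notin F_t$.

Suppose the answer is LOW, and let $X^*$ attain $\nu^*$. One of the $q$ sets $F_t$ has $X^*$-mass at most $\theta$. For this $t$,
$$\nu^*\le\sum_vy^t(v)X^*_v+2\theta+\theta\le\tau+3\theta .$$

The main loop therefore maintains $\nu(E)\ge\tau_-$ and $\nu^*\le\tau_++3\theta$. It ends with $\tau_+-\tau_-=\theta$, so the final subplan satisfies $\langle w,X\rangle\ge\nu^*-5\theta$. Evaluating (3) at an optimal plan gives $\nu^*\ge1-\mathbf{MPOT}(C)-\theta$. By Lemma 1,
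$$\langle C,\mathsf R(X)\rangle\le\langle C,X\rangle+1-|X|\le1-\langle w,X\rangle\le\mathbf{MPOT}(C)+6\theta .$$
Since $6\theta\le1/\kappa$, the output is $\varepsilon$-optimal.

**Step 2: Properties of the sample.** Define
$$g_v(y,y')=\min\Big\{1,\ \ln^2\frac{\max\{\sigma_v(y),\theta\}}{\max\{\sigma_v(y'),\theta\}}\Big\}.$$
Call the sample *good* if it has the following two properties.

- **(G1)** If $y\in\Gamma$ has $\sigma_v(y)\ge\theta$ on $\mathcal S$, then at most $\sqrt{Nd}$ tuples have $\sigma_v(y)<\theta$.
- **(G2)** For all $y,y'\in\Gamma$, we have $\frac1N\sum_vg_v(y,y')\le\frac1K\sum_{v\in\mathcal S}g_v(y,y')+\theta$.

For a fixed $y$, (G1) fails with probability at most $e^{-K\sqrt{d/N}}\le e^{-q^3d}$. For a fixed pair, (G2) fails with probability at most $e^{-2K\theta^2}\le e^{-2qd}$, by Hoeffding's inequality [6]. Also $|\Gamma|^2=(q^5+1)^{2d}\le e^{8\ell d}\le e^{qd}$. So the sample is good except with probability $2e^{-qd}\le N^{-10}$.

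Both properties are uniform over $\Gamma$, so they apply to the iterates even though these depend on the sample. For a good sample, (9) and (G1) give
$$|F_t|\le\sqrt{Nd},\qquad |E_t|\le K+q\sqrt{Nd}. \tag{10}$$

**Step 3: The slacks vary little.** Let $y^0,\dots,y^T$, with $T<q$, be the accepted points of one test. Define
$$V_v=\max\sum_jg_v(y^{t_j},y^{t'_j}),$$
where the maximum is over all choices $0\le t_1<t_1'\le t_2<t_2'\le\dots\le T$. We claim that, for a good sample,
$$\sum_vV_v=O(N\ell^3). \tag{11}$$

Fix $t<t'\le T$ and put $\bar y=(y^t+y^{t'})/2\in Y_\tau$. Since $J_t\le J_{t'}$ pointwise,
$$\tfrac12J_t(y^t)+\tfrac12J_t(y^{t'})-J_t(\bar y)\le\tfrac12(J^*_{t'}-J_t^*)+\theta .$$
By convexity, the penalty term of $J_t$ contributes a nonnegative amount to the left side. For $v\in\mathcal S$, both slacks $x=\sigma_v(y^t)$ and $x'=\sigma_v(y^{t'})$ are at least $\theta$ by (9). With $\zeta=\ln(x/x')$,
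$$\tfrac12\psi(x)+\tfrac12\psi(x')-\psi\Big(\frac{x+x'}2\Big)=\ln\cosh(\zeta/2)\ge\tfrac1{10}\min\{1,\zeta^2\}.$$
For $|\zeta|\le1$ this inequality follows from $\ln\cosh u\ge u^2/2-u^4/12$, and for larger $|\zeta|$ it follows by monotonicity. Averaging over $\mathcal S$ and using (G2),
$$\frac1N\sum_vg_v(y^t,y^{t'})\le5(J^*_{t'}-J^*_t)+11\theta . \tag{12}$$

The numbers $J^*_0\le\dots\le J_T^*$ lie in $[0,3\ell]$. For each $j\in\{0,\dots,\ell-1\}$, summing (12) over the dyadic intervals $[i2^j,(i+1)2^j]\subseteq[0,T]$ therefore gives at most $15\ell+11$.

Every interval $[t,t']$ is a union of at most $2\ell$ nonoverlapping dyadic intervals, and $\sqrt{g_v}$ satisfies the triangle inequality. By Cauchy–Schwarz, $V_v$ is at most $2\ell$ times the sum of $g_v$ over the endpoint pairs of all dyadic intervals in $[0,T]$. Hence $\sum_vV_v\le2\ell^2(15\ell+11)N$, which proves (11).

**Step 4: Cost of the convex problems.** In $J_t$, replace the maximum by
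$$\eta\ln\Big(1+\sum_{v\in E_t}e^{(w_v-y(v))/\eta}\Big),\qquad\eta=\frac1{4q^4}.$$
This changes $J_t$ by at most $q^2\eta\ln(N+1)\le\theta/4$. The new function has a Lipschitz gradient, with constant at most $(m+1)(q^2+q^2/\eta)=q^{O(1)}$. The set $Y_\tau$ has diameter at most $\sqrt d$. Thus $\sqrt d\,q^{O(1)}$ accelerated iterations give a point with $J_t\le J_t^*+\theta/2$.

Round this point down to $\Gamma$. It remains in $Y_\tau$, and $J_t$ changes by at most $(q+q^2)(m+1)q^{-5}\le\theta/2$. This gives $y^t$.

A gradient costs $O(d+m(K+|E_t|))$. A projection onto $Y_\tau$, which is a box cut by one halfspace, costs $O(d\log d)$ by sorting the breakpoints of the Lagrange multiplier. By (10), for a good sample all the convex problems together cost
$$\sqrt d\cdot\sqrt{Nd}\cdot q^{O(1)}\le N^{5/6}q^{O(1)}=O(N).$$
Sampling, the final packing problem and the map $\mathsf R$ obey the same bound.

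**Step 5: Total cost.** The following lemma is proved in Appendix D.1.

**Lemma 2.** *After a single preprocessing step of cost $O(N)$, a deterministic reporter satisfies (4) on any sequence $y^0,\dots,y^T\in\Gamma$ with $T<q$, at total cost*
$$O\Big(\frac{\ell^3}{\log N}\Big(N+\ell^4\sum_vV_v\Big)+\frac Nq+m\sum_t|F_t|\Big).$$

For a good sample, (10), (11) and Lemma 2 show that the $\ell$ tests cost $O(N+N\ell^{11}/\log N)$. For an arbitrary sample we still have $|E_t|\le N$ and $V_v\le q$, so the cost is $O(N^2)$. Bad samples thus contribute $O(1)$ to the expectation. Finally $\ell=O(\log\kappa+\log\log N)$, so
$$\frac{\ell^{11}}{\log N}=O\Big(1+\frac{\log^{11}\kappa}{m\log n}\Big).\qquad∎$$

## D PROOF OF REMAINING RESULTS

### D.1 Proof of Lemma 2

**Step 1: Blocks.** Write $v=(u,z)$, where $u$ consists of the first $\lceil m/2\rceil$ coordinates. The tuples become the edges of a complete bipartite graph. Since $m\ge3$, each side has between $N^{1/3}$ and $N^{2/3}$ vertices. Put
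$$\pi_t(u)=y_0^t+\sum_{k\le\lceil m/2\rceil}y_k^t(v_k),\qquad\pi_t(z)=-\sum_{k>\lceil m/2\rceil}y_k^t(v_k),$$
so that
$$\sigma_v(y^t)=\pi_t(u)-\pi_t(z)-w_v+2\theta. \tag{13}$$
Computing all the $\pi_t$ costs $O(qmN^{2/3})=O(N/q)$.

Let $B=q^{12}$. Cut each side into groups of $B$ vertices, the last possibly smaller. This partitions the edges into $O(N/B^2)$ *blocks* with at most $2B$ vertices each, which we treat separately. Set
$$\beta=\log_2(2B),\qquad\phi=\frac1{4\beta},\qquad h=8\beta^2+1 .$$

**Step 2: The procedure.** Within a block, the unreported edges are stored in *families* indexed by pairs $(t_0,\rho)$, where $\rho\in\{\theta,2\theta,4\theta,\dots,q\}$. To *examine* an edge $v$ at time $t$, compute $\sigma_v(y^t)$. If it is less than $\theta$, report $v$ in $F_t$ and discard it. Otherwise insert $v$ into the family $(t,\rho)$ with $\rho\le\sigma_v(y^t)<2\rho$. At time $0$ we examine all edges.

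Each family has its own partition of the block's vertices into *clusters*, initially a single cluster. Every edge of the family has both endpoints in the same cluster.

At time $t\ge1$, consider each family $(t_0,\rho)$ with $t_0<t$, and put $\delta=\pi_t-\pi_{t_0}$. A cluster $U$ is *wide* if $\max_U\delta-\min_U\delta>\rho/2$. We split wide clusters as follows until none remains.

For a wide cluster $U$, the subsets $\{\delta\ge\max_U\delta-\rho/4\}$ and $\{\delta\le\min_U\delta+\rho/4\}$ are disjoint. Changing the sign of $\delta$ if necessary, assume that the first has at most $|U|/2$ vertices. Put $\Delta=\rho/(4h)$ and
$$A_i=\{x\in U:\ \delta(x)\ge\max\nolimits_U\delta-i\Delta\},\qquad0\le i\le h .$$
Call an edge $xx'$ of the family *short* if $|\delta(x)-\delta(x')|\le\Delta$, and *long* otherwise. Let $\mathrm{vol}_i$ be the sum, over $x\in A_i$, of the number of short edges at $x$. Take the first $i\ge1$ with
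$$\mathrm{vol}_i\le(1+\phi)\mathrm{vol}_{i-1}. \tag{14}$$
Such an $i\le h$ exists. Otherwise $\mathrm{vol}_1\ge1$ and $\mathrm{vol}_h>(1+\phi)^{h-1}\ge2^{\phi(h-1)}=4B^2$, although the block has at most $B^2$ edges.

Split $U$ into $A=A_i$ and $U\setminus A$, and *evict* from the family all edges between the two parts. When no family has a wide cluster, examine all evicted edges.

By (13), an edge that remains in the family $(t_0,\rho)$ has
$$\sigma_v(y^t)\ge\sigma_v(y^{t_0})-\rho/2\ge\rho/2\ge\theta/2.$$
Newly inserted edges have slack at least $\theta$. This proves (4).

**Step 3: Counting insertions.** Let $P$ be the total number of insertions over all blocks. For a split, let $I$ be the number of edges of the family inside $A$. Whenever an edge is counted in $I$, its cluster shrinks by a factor of at least two. This happens at most $\beta$ times per insertion, so
$$\sum_{\text{splits}}I\le\beta P. \tag{15}$$

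Every short edge that meets $A_{i-1}$ lies inside $A_i$. Hence $\mathrm{vol}_{i-1}\le2I$, and every evicted short edge meets $A_i\setminus A_{i-1}$. By (14), a split evicts at most $\mathrm{vol}_i-\mathrm{vol}_{i-1}\le2\phi I$ short edges. By (15), there are at most $P/2$ evictions of short edges in total.

Let $L$ be the number of evictions of long edges that are followed by reinsertion. Then $P\le N+P/2+L$. In such an eviction, both $\sigma_v(y^{t_0})$ and $\sigma_v(y^t)$ are at least $\theta$, and
$$|\sigma_v(y^t)-\sigma_v(y^{t_0})|>\frac{\rho}{4h}>\frac{\sigma_v(y^{t_0})}{8h}.$$
Thus $g_v(y^{t_0},y^t)\ge(16h)^{-2}$. For a fixed edge, the corresponding intervals $[t_0,t]$ do not overlap. Therefore $L\le(16h)^2\sum_vV_v$, and
$$P=O\Big(N+\ell^4\sum_vV_v\Big). \tag{16}$$

**Step 4: Packed lists.** A *record* contains the names of an edge's endpoints within its block, the value $w_v$, and a constant number of auxiliary fields. The fields hold cluster names, flags, or multiples of $q^{-5}$ of magnitude $O(q)$. So a record has $O(\ell)$ bits. Pack $b=\Theta(\log N/\ell)$ records into one integer of at most $\frac14\log_2N$ bits. A list is a linked sequence of such integers, all full except possibly the last, and we store its length.

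A *pass* applies one rule to every record of a list, rewriting or deleting it. The rule comes from a fixed finite collection and may have an $O(\ell)$-bit parameter. During preprocessing we tabulate the result of each rule for every packed integer, number of records and parameter. This takes $N^{1/4}q^{O(1)}=O(N)$ operations. We also build the packed list of all edges of each block in $O(N)$ operations. Each new reporter starts from a copy of these lists.

A pass over $R$ records costs $O(1+R/b)$. For each integer we perform one lookup, then append the result using a constant number of additions, multiplications and divisions by powers of two. Appending a list of $R$ records to another list has the same cost.

Two further operations are built from passes.

- *Distribution by a key with $O(B)$ possible values.* Separate the list on the first bit of the key using two passes, and recurse. This costs $O(B+R\ell/b)$.
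- *Attaching a vertex label to each record.* Distribute by the relevant endpoint, run a pass on each sublist with its label as the parameter, and concatenate.

Call any of these operations a *bulk operation*. On $R$ records in total, it costs
$$O\big(B+R\ell^2/\log N\big). \tag{17}$$

**Step 5: Implementation.** A family keeps a packed adjacency list for each vertex, so each edge has two records. On eviction we remove only the record on the side of $A$. The other record becomes *stale*. Since clusters never merge, a record is stale exactly when its endpoints lie in different clusters. We delete it the next time it is read.

We process a family in *rounds*, and each round splits all currently wide clusters. For $i=0,\dots,h$ in turn, consider the wide clusters whose stopping index has not yet been found. Concatenate the lists of their vertices in $A_i\setminus A_{i-1}$, where $A_{-1}=\varnothing$. With $O(1)$ bulk operations we attach the cluster names and $\delta$-values of both endpoints, delete stale records, restore the adjacency lists, and count the short edges at each vertex. This decides (14) for all these clusters. Once every stopping index is known, we process the lists of the sets $A$ once more, with the new cluster names, to extract the evicted edges.

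To examine the evicted edges, we attach $\pi_t$ to both endpoints and compute the slack and $\rho$ in a pass. We separate the reported edges, make two copies of each remaining record, and distribute them by $\rho$ and then by endpoint. Converting a reported record back to a tuple costs $O(m)$.

A split reads $2I$ records of internal edges, one record for each evicted edge, and some stale records. Each takes part in $O(1)$ bulk operations, as does each examined edge. There are at most $P$ evictions and at most $P$ stale records. By (15), the total number of records over all bulk operations is $O(N+\beta P)$. By (16), the second term of (17) therefore contributes
$$O\Big(\frac{\ell^3}{\log N}\Big(N+\ell^4\sum_vV_v\Big)\Big).$$

It remains to bound the first term of (17) and the work on vertices. A split is made at a threshold of $\delta$, so each part has fewer distinct $\delta$-values than its parent. The function $\delta$ takes $O(q^6)$ values, so a family needs $O(q^6)$ rounds at any one time.

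A block has at most $q$ times and $O(q^2)$ families. A round has $O(h)=O(q)$ stages, each with overhead $O(B\ell)=O(Bq)$, which includes sorting the vertices. The overhead is therefore $O(Bq^{11})$ per block, and $O(Nq^{11}/B)=O(N/q)$ in total. ∎

### D.2 Proof of Proposition 1

We may assume that $N$ is large. Let every $r_k$ be the all-ones vector and let $s=1$. Let $C$ equal $1$ everywhere except at one uniformly random tuple $v^*$, where it equals $0$. The optimal value is $0$, and a plan of cost at most $1/2$ puts mass at least $1/2$ on $v^*$.

Fix the algorithm's random choices and stop it if it tries to read more than $Q$ entries. Consider the run in which every entry read equals $1$. The algorithm can succeed only if $v^*$ is among the at most $Q$ entries read in that run, or among the at most two tuples to which the plan output in that run gives mass at least $1/2$. Its success probability is therefore at most $(Q+2)/N$.

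Now suppose the expected number of reads is at most $\bar Q$ on every instance. By Markov's inequality, stopping after $3\bar Q$ reads leaves a success probability of at least $1/3$. Hence $3\bar Q+2\ge N/3$, and $\bar Q=\Omega(n^m)$. ∎
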